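# THE COMPLEXITY OF FINDING MINIMUM-NORM SOLUTIONS OF SPLIT FEASIBILITY PROBLEMS UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem $x\in C$, $Ax\in Q$ in real Hilbert spaces, where $C$ is accessible only as the common fixed point set of finitely many nonexpansive mappings and $\|A\|\le1$. We give an accelerated hybrid extragradient algorithm which never projects onto $C$ and converges in norm to the minimum-norm solution of every consistent problem. Suppose that this solution lies in the unit ball and that, on the ball of radius 2, the distance $d$ to the solution set is at most $\kappa(d)$ times the residual, where $\kappa\ge100$ is any nonincreasing function. Put $M=\kappa(\varepsilon^2)/\varepsilon$. Without knowing $\kappa$ or $\varepsilon$, the algorithm reaches error $O(\varepsilon)$ with $O(M)$ evaluations of $A,A^*,P_Q$ and $O(M^2)$ evaluations of each mapping. In infinite dimensions, both counts are optimal among all deterministic and randomized methods, up to absolute constants in the counts and in the accuracy. In the same sense, the nearest fixed point of one nonexpansive mapping costs $\kappa(\varepsilon^2)/\varepsilon^2$ evaluations. Moreover, in infinite dimensions, every method has a single nonexpansive retraction, onto a set with nonempty interior, on which with high probability its error after $m$ evaluations is at least of order $m^{-1/2}$ for all $m$.

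*2020 Mathematics Subject Classification.* 47J25, 47H09, 65K05, 90C25, 68Q17.

*Key words and phrases.* Split feasibility problems, minimum-norm solutions, nonexpansive mappings, hybrid extragradient methods, Tikhonov regularization, error bounds, oracle complexity.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed convex sets. The split feasibility problem (SFP) asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}.$$

We assume that $\Gamma\neq\emptyset$, and write $x_{\min}$ for its element of least norm. After rescaling $A$ and $Q$, we also assume that $\|A\|\le1$.

The SFP goes back to Censor and Elfving [7], and its standard solver is Byrne's CQ algorithm [5]. That algorithm is only guaranteed to converge weakly, and its limit need not be $x_{\min}$. Xu [22] obtained norm convergence to $x_{\min}$ by adding a vanishing Tikhonov term. See [1] for a recent inertial algorithm based on the same regularization.

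An important special case is $Q=\mathcal H_2$ and $C=\mathrm{Fix}(S)$ with $S$ nonexpansive. Here $x_{\min}=P_C0$ is the limit of Halpern's iteration [11] anchored at $0$, and of the corresponding hybrid steepest-descent method [23]. The best possible rate for the residual $\|x-Sx\|$ is known exactly [14, 19]. A small residual, however, does not imply that $x$ is close to $x_{\min}$.

Ceng, Wong and Yao [6] considered the SFP with

$$C=\bigcap_{i=1}^N\mathrm{Fix}(S_i),\qquad S_1,\dots,S_N\ \text{nonexpansive}.$$

They merged the regularization and the iteration into one extragradient scheme that converges in norm to $x_{\min}$. Their scheme evaluates $P_C$ twice in each step and comes with no rate. They also single out the lack of a formula for the projections as a main obstacle to solving the SFP. This raises the question that we answer here: *how much work does it take to approximate $x_{\min}$ in norm, and what is the price of having the mappings $S_i$ in place of $P_C$?*

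Throughout, the mappings $S_i$ are defined on all of $\mathcal H_1$; see Remark 3.5 for other settings. Define the residual by

$$r(x)=\Big(\frac1N\sum_{i=1}^N\|x-S_ix\|^2+d(Ax,Q)^2\Big)^{1/2}.$$

The usual hypothesis for a rate of convergence is an error bound [2, 12]. We normalize so that $\|x_{\min}\|\le1$, and write the error bound as

$$d(x,\Gamma)\le\kappa\big(d(x,\Gamma)\big)\,r(x)\qquad\text{for all } x\notin\Gamma \text{ with } \|x\|\le2,\tag{1.1}$$

where $\kappa:(0,\infty)\to[1,\infty)$ is nonincreasing. A constant $\kappa$ expresses linear regularity, and $\kappa(t)=\kappa_0\max\{1,t^{1-q}\}$ expresses a Hölder error bound of order $q\ge1$. When $\mathcal H_1$ is finite-dimensional, compactness shows that (1.1) holds for some $\kappa$.

For every $\kappa\ge100$ and infinite-dimensional $\mathcal H_1$, we determine the worst-case cost of an error of order $\varepsilon$, up to absolute constants in the cost and in the error.

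| Evaluations counted | General $\kappa$ | Hölder case |
|---|---|---|
| $A,A^*,P_Q$ | $\kappa(\varepsilon^2)/\varepsilon$ | $\kappa_0\,\varepsilon^{1-2q}$ |
| each $S_i$ | $\kappa(\varepsilon^2)^2/\varepsilon^2$ | $\kappa_0^2\,\varepsilon^{2-4q}$ |
| $S_1$, when $N=1$ and $Q=\mathcal H_2$ | $\kappa(\varepsilon^2)/\varepsilon^2$ | $\kappa_0\,\varepsilon^{-2q}$ |

One algorithm, given in Theorem 3.3, attains all three bounds without knowing $\kappa$. Theorem 3.6 gives the matching lower bounds for arbitrary randomized methods. If the $S_i$ are projections, the first line bounds the number of evaluations of every operator. Thus replacing $P_C$ by a nonexpansive mapping squares the complexity, even when that mapping retracts $\mathcal H_1$ onto $C$ in one step.

For constant $\kappa$, *some* solution can be approximated at a linear rate. Theorem 3.8 shows that no method does the same for $x_{\min}$, even under Slater's condition and with constants depending on the problem. Earlier results, and the ideas taken from them, are discussed in Remarks 3.9.

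## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $a_+=\max\{a,0\}$. Set

$$S=\frac1N\sum_{i=1}^NS_i,\qquad f(x)=\frac12d(Ax,Q)^2,\qquad F=I-S+\nabla f.$$

**Proposition 2.1** (see [3]). *The following statements hold.*

(i) *For $z\in K$, we have $z=P_Kx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in K$. Both $P_K$ and $2P_K-I$ are nonexpansive.*

(ii) *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

(iii) *The function $f$ is convex, $\nabla f=A^*(I-P_Q)A$, the mapping $I-\nabla f$ is nonexpansive, and*
$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|^2,\qquad\forall x,y\in\mathcal H_1 .$$

**Lemma 2.2.** *For $x\in\mathcal H_1$ and $p\in\Gamma$, we have $\langle Fx,x-p\rangle\ge\frac12r(x)^2$.*

*Proof.* Expanding $\|S_ix-p\|^2\le\|x-p\|^2$ gives
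$$\langle x-S_ix,x-p\rangle\ge\tfrac12\|x-S_ix\|^2.\tag{2.1}$$
Proposition 2.1(i) gives $\langle Ax-P_QAx,Ax-Ap\rangle\ge d(Ax,Q)^2$. Add this to the average of (2.1) over $i$. □

For a nonexpansive mapping $T$ and a point $z$, let $H_m(T,z)$ be the $m$-th Halpern iterate $w^m$, where
$$w^0=z,\qquad w^i=\frac{z+i\,Tw^{i-1}}{i+1}.$$

**Lemma 2.3** (cf. [9, 14, 19]). *If $m\ge1$ and $w=H_m(T,z)$, then $\|w-Tw\|\le\frac2m\|w-z\|$.*

*Proof.* Put $g_i=w^i-Tw^i$ and $V_i=i(i+1)\|g_i\|^2+2(i+1)\langle g_i,w^i-z\rangle$. Nonexpansiveness gives
$$\|g_i-g_{i-1}\|^2\le2\langle g_i,w^i-w^{i-1}\rangle-2\langle g_{i-1},w^i-w^{i-1}\rangle .$$
We also have
$$w^i-w^{i-1}=\frac{z-w^i}{i}-g_{i-1}=\frac{z-w^{i-1}-ig_{i-1}}{i+1}.$$
Insert the first expression in the first inner product and the second in the second. Multiplication by $i(i+1)$ yields $V_i\le V_{i-1}$. Hence $V_m\le V_0=0$, and the Cauchy–Schwarz inequality finishes the proof. □

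**Definition 2.4.** Let $\kappa:(0,\infty)\to[1,\infty)$ be nonincreasing. The class $\mathcal P(\kappa)$ consists of the consistent SFPs on $\mathcal H_1$, with any $N$ and $\mathcal H_2$, which satisfy $\|A\|\le1$, $\|x_{\min}\|\le1$ and (1.1). Its subclass with $N=1$ and $Q=\mathcal H_2$ is denoted by $\mathcal P_0(\kappa)$. We put
$$M(\varepsilon)=\kappa(\varepsilon^2)/\varepsilon,\qquad 0<\varepsilon\le1.$$

**Definition 2.5.** A *method* learns about a problem by evaluating its operators. Each query, and each point that it reports, is a measurable function of a random seed and of the earlier answers. No other restriction is imposed. A method uses *$n$ split calls* if it evaluates each of $A,A^*,P_Q$ at most $n$ times, and *$m$ sweeps* if it evaluates each $S_i$ at most $m$ times.

In our lower bounds, all the data are disclosed except for one mapping $O$, whose argument is a point or a pair of points of $\mathcal H_1$. We write $\hat x_m$ for the point reported after $m$ evaluations of $O$. The next lemma is a version of the hidden direction argument of [15, 21].

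**Lemma 2.6.** *Let $\{b_i\}$ be an orthonormal sequence in $\mathcal H_1$. Let the index $j$ range over $\{1,\dots,n\}$ or over all positive integers, and let $\xi_j>0$. Suppose that to each system $V=(v_j)$ of distinct members of $\{b_i\}$, and each index $m$, there correspond continuous mappings $O_V$ and $O_V^m$ such that*

(i) *$O_V^m$ depends only on $v_1,\dots,v_m$;*

(ii) *$O_V(q)=O_V^m(q)$ whenever each point $x$ of the query $q$ satisfies $|\langle x,v_j\rangle|\le\xi_j$ for all $j\ge m$.*

*Then for every method and every $\eta>0$ there is a system $V$ such that, with probability at least $1-\eta$, the run with $O=O_V$ satisfies $|\langle\hat x_m,v_j\rangle|\le\xi_j$ whenever $0\le m<j$.*

*Proof.* Consider the auxiliary run in which the $m$-th query is answered by $O_V^m$. In this run, the first $j$ queries and the points $\hat x_0,\dots,\hat x_{j-1}$ depend only on the seed and on $v_1,\dots,v_{j-1}$. By Bessel's inequality, the inner products of these finitely many random points with $b_i$ tend to zero pointwise, and hence in probability, as $i\to\infty$.

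We can therefore choose $v_j$ recursively, among the unused $b_i$, so that all these inner products have modulus at most $\xi_j$ with probability at least $1-2^{-j}\eta$. On the intersection of these events, (ii) and induction on $m$ show that the auxiliary run is the true run. □

## 3. Optimal hybrid extragradient methods

We regularize the two constraints together. For $\alpha>0$, let $p_\alpha$ be the solution of
$$Fp_\alpha+\alpha p_\alpha=0.$$
It exists and is unique, being the fixed point of the contraction $(S+I-\nabla f)/(2+\alpha)$. Its distance from $x_{\min}$ is controlled by the function
$$D(\mu)=\sup\big\{\langle x_{\min},x_{\min}-x\rangle-\mu r(x):\ \|x\|\le\|x_{\min}\|\big\},\qquad\mu\ge0 .$$

**Proposition 3.1.** *For every consistent SFP, $D(\mu)$ decreases to $0$ as $\mu\to\infty$. Moreover, $\|p_\alpha\|\le\|x_{\min}\|$ and*
$$\|p_\alpha-x_{\min}\|^2\le D(\mu)+\mu r(p_\alpha)-\frac{r(p_\alpha)^2}{2\alpha}\le D(\mu)+\frac{\alpha\mu^2}2.\tag{3.1}$$
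*For a problem in $\mathcal P(\kappa)$, we have $D(\kappa(\varepsilon^2))\le\varepsilon^2$.*

*Proof.* Clearly $D$ is nonincreasing and nonnegative. Suppose that $D(n)>\delta>0$ for all $n$. Choose a bounded sequence with $\langle x_{\min},x_{\min}-x_n\rangle>\delta+nr(x_n)$. Then $r(x_n)\to0$. By Proposition 2.1(ii) and the weak lower semicontinuity of $f$, a weak cluster point $p$ of $\{x_n\}$ lies in $\Gamma$. But $\langle x_{\min},x_{\min}-p\rangle\ge\delta$, contrary to Proposition 2.1(i).

Lemma 2.2 gives $\alpha\langle p_\alpha,p_\alpha-x_{\min}\rangle\le-\frac12r(p_\alpha)^2$. Hence $\|p_\alpha\|\le\|x_{\min}\|$ and
$$\|p_\alpha-x_{\min}\|^2\le\langle x_{\min},x_{\min}-p_\alpha\rangle-\frac{r(p_\alpha)^2}{2\alpha},$$
which proves (3.1).

Finally, for a problem in $\mathcal P(\kappa)$ and $\|x\|\le1$,
$$\langle x_{\min},x_{\min}-x\rangle\le\langle x_{\min},P_\Gamma x-x\rangle\le d(x,\Gamma)\le\max\{\varepsilon^2,\kappa(\varepsilon^2)r(x)\}.$$
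This proves the last assertion. □

We next show how to reduce the distance to $p_\alpha$ by a fixed factor with $O(\alpha^{-1/2})$ split calls and $O(\alpha^{-1})$ sweeps. Put $\lambda_j=j/4$ and $\theta_j=2/(j+1)$. Given $u\in\mathcal H_1$, start from $x_0=z_0=u$, and for $j=1,\dots,J$ compute

$$\begin{cases}
y_j=(1-\theta_j)x_{j-1}+\theta_jz_{j-1},\\[2pt]
w_j=H_{2j+4}(T_j,z_{j-1}),\quad\text{where } T_jw=\dfrac{z_{j-1}+\lambda_j(Sw-\nabla f(y_j))}{1+\lambda_j(1+\alpha)},\\[8pt]
z_j=z_{j-1}-\lambda_j\big(\nabla f(y_j)+w_j-Sw_j+\alpha w_j\big),\\[2pt]
x_j=(1-\theta_j)x_{j-1}+\theta_jw_j .
\end{cases}\tag{3.2}$$

Here $w_j$ is a predictor and $z_j$ is its extragradient corrector. Write $\Phi_{\alpha,J}(u)=x_J$. Step $j$ uses one split call and $2j+5$ sweeps, so $\Phi_{\alpha,J}$ uses $J$ split calls and $J^2+6J$ sweeps.

**Lemma 3.2.** *For $0<\alpha\le1$,*
$$\|\Phi_{\alpha,J}(u)-p_\alpha\|\le\frac{2}{J\sqrt\alpha}\,\|u-p_\alpha\|.$$

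*Proof.* Write $p=p_\alpha$ and $g(x)=f(x)-f(p)-\langle\nabla f(p),x-p\rangle\ge0$. Each $T_j$ is nonexpansive, and
$$w_j-z_j=(1+\lambda_j(1+\alpha))(w_j-T_jw_j).$$
Since $1+\lambda_j(1+\alpha)\le(j+2)/2$, Lemma 2.3 gives
$$\|w_j-z_j\|\le\tfrac12\|w_j-z_{j-1}\|.\tag{3.3}$$

The operator $G=(1+\alpha)I-S$ is $\alpha$-strongly monotone, and $Gp=-\nabla f(p)$. Thus $z_{j-1}-z_j=\lambda_j(\nabla g(y_j)+Gw_j-Gp)$. Using (3.3), we obtain

$$\begin{aligned}
&2\lambda_j\langle\nabla g(y_j),w_j-p\rangle+2\alpha\lambda_j\|w_j-p\|^2\le2\langle z_{j-1}-z_j,w_j-p\rangle\\
&\qquad=\|z_{j-1}-p\|^2-\|z_j-p\|^2+\|w_j-z_j\|^2-\|w_j-z_{j-1}\|^2\\
&\qquad\le\|z_{j-1}-p\|^2-\|z_j-p\|^2-\tfrac34\|w_j-z_{j-1}\|^2 .
\end{aligned}\tag{3.4}$$

Observe that
$$x_j-y_j=\theta_j(w_j-z_{j-1})=(1-\theta_j)(x_{j-1}-y_j)+\theta_j(p-y_j)+\theta_j(w_j-p).$$
By Proposition 2.1(iii), the convexity of $g$ and $g(p)=0$,
$$g(x_j)\le(1-\theta_j)g(x_{j-1})+\theta_j\langle\nabla g(y_j),w_j-p\rangle+\tfrac12\theta_j^2\|w_j-z_{j-1}\|^2.\tag{3.5}$$

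Let $\Lambda_j=\lambda_1+\dots+\lambda_j=j(j+1)/8$. Then $\Lambda_j\theta_j=\lambda_j$ and $\Lambda_j\theta_j^2\le\frac12$. Multiplying (3.5) by $2\Lambda_j$ and applying (3.4), we get
$$2\Lambda_jg(x_j)-2\Lambda_{j-1}g(x_{j-1})+2\alpha\lambda_j\|w_j-p\|^2\le\|z_{j-1}-p\|^2-\|z_j-p\|^2 .$$
Sum over $j$. Since $\Lambda_0=0$ and $x_J=\Lambda_J^{-1}\sum_j\lambda_jw_j$, convexity gives $2\alpha\Lambda_J\|x_J-p\|^2\le\|u-p\|^2$. It remains to note that $2\Lambda_J\ge J^2/4$. □

**Theorem 3.3.** *Let $S_1,\dots,S_N:\mathcal H_1\to\mathcal H_1$ be nonexpansive, let $\|A\|\le1$, and let $\Gamma\ne\emptyset$. Define*
$$u_0=0,\qquad u_k=\Phi_{\alpha_k,J_k}(u_{k-1}),\qquad\alpha_k=4^{-k},\quad J_k=2^{k+3}.\tag{3.6}$$
*Then $u_k\to x_{\min}$ in norm. Computing $u_1,\dots,u_k$ takes at most $16\cdot2^k$ split calls and $120\cdot4^k$ sweeps, and*
$$\|u_k-x_{\min}\|\le4^{-k}\|x_{\min}\|+2\inf_{\mu\ge0}\big\{\sqrt{D(\mu)}+2^{-k}\mu\big\}.\tag{3.7}$$

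*Proof.* The counts follow by summing $J_i$ and $J_i^2+6J_i\le\frac{11}8J_i^2$ over $1\le i\le k$. By Lemma 3.2, $\|u_k-p_{\alpha_k}\|\le\frac14\|u_{k-1}-p_{\alpha_k}\|$. Hence
$$\|u_k-x_{\min}\|\le\tfrac14\|u_{k-1}-x_{\min}\|+\tfrac54\|p_{\alpha_k}-x_{\min}\|.$$
Suppose that $a,b\ge0$ and $\|p_{\alpha_i}-x_{\min}\|\le a+2^{-i}b$ for all $i$. Summing two geometric series gives
$$\|u_k-x_{\min}\|\le4^{-k}\|x_{\min}\|+\tfrac53a+\tfrac52\,2^{-k}b.\tag{3.8}$$
By (3.1), we may take $a=\sqrt{D(\mu)}$ and $b=\mu/\sqrt2$. This proves (3.7). Letting $k\to\infty$ and then $\mu\to\infty$ gives the convergence. □

**Corollary 3.4.** *Let $0<\varepsilon\le1$ and $M=M(\varepsilon)$.*

(i) *On $\mathcal P(\kappa)$, algorithm (3.6) has error at most $6\varepsilon$ after at most $32M$ split calls and $480M^2$ sweeps.*

(ii) *On $\mathcal P_0(\kappa)$, it has error at most $6\varepsilon$ after at most $480\,\kappa(\varepsilon^2)/\varepsilon^2$ sweeps.*

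(iii) *If a problem lies in $\mathcal P(\kappa)$ and all the $S_i$ are metric projections, error at most $6\varepsilon$ can be reached with at most $46M$ split calls and $46M$ sweeps.*

*Proof.* Put $\mu=\kappa(\varepsilon^2)$, so that $D(\mu)\le\varepsilon^2$.

(i) Apply (3.7) with the least $k\ge0$ such that $2^k\ge M$.

(ii) Here $r(p_\alpha)=\alpha\|p_\alpha\|\le\alpha$. By the first inequality in (3.1), we may use (3.8) with $a=\varepsilon$ and $b=\sqrt\mu$. Take the least $k\ge0$ such that $4^k\ge\mu/\varepsilon^2$.

(iii) Give $\mathcal H_1^N\times\mathcal H_2$ the squared norm $\frac1{2N}\sum_i\|x_i\|^2+\frac12\|y\|^2$. Consider the SFP with the single mapping $I$, the operator $x\mapsto(x,\dots,x,Ax)$, and the target set $\prod_i\mathrm{Fix}(S_i)\times Q$. It has solution set $\Gamma$ and residual $r/\sqrt2$, so it belongs to $\mathcal P(\sqrt2\kappa)$. Apply (i). □

**Remark 3.5.** Theorem 3.3 covers both problems of [6].

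(a) If the $S_i$ are self-mappings of a closed convex set $K$, use $S_iP_K$, which has the same fixed points as $S_i$.

(b) If $T:C\to C$ is a $\tau$-strict pseudocontraction, then $(\tau I+(1-\tau)T)P_C$ is nonexpansive by [6, Lemma 2.10], and its fixed point set is $\mathrm{Fix}(T)$. We obtain norm convergence to the minimum-norm point of $\mathrm{Fix}(T)\cap\Gamma$ whenever this set is nonempty.

We now show that no method improves the orders in Corollary 3.4. In the examples, the objective can be lowered by an amount of order $\varepsilon^2$ by moving a distance of order $\varepsilon$ along hidden directions. All the ill-conditioning is confined to the $\varepsilon^2$-neighborhood of $\Gamma$, which allows us to treat every function $\kappa$.

**Theorem 3.6.** *Let $\mathcal H_1$ be infinite-dimensional, $\kappa\ge100$, $0<\varepsilon\le1$, $M=M(\varepsilon)$ and $0<\eta<1$. In each of the following cases, there is a problem in the indicated class on which the method's output has distance at least $\varepsilon/32$ from $x_{\min}$ with probability at least $1-\eta$.*

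(i) *The method uses at most $M^2/18$ sweeps, and the class is $\mathcal P(\kappa)$. One can take $N=1$, $S_1$ a nonexpansive retraction onto $C$, and $\mathcal H_2=\mathbb R$, with $A$ and $Q$ disclosed to the method.*

(ii) *The method uses at most $M/10$ split calls, and the class is $\mathcal P(\kappa)$. One can take $N=1$ and $S_1=I$, with $S_1$ and $A$ disclosed to the method.*

(iii) *The method uses at most $\kappa(\varepsilon^2)/(72\varepsilon^2)$ sweeps, and the class is $\mathcal P_0(\kappa)$.*

*Proof.* Fix orthonormal vectors $e,e',b_1,b_2,\dots$. Let $v_1,\dots,v_n$ be distinct members of $\{b_i\}$, where $n$ will be specified in each case. We use the coordinates
$$s=\langle x,e\rangle-\tfrac12,\qquad t_0=\langle x,e'\rangle,\qquad\zeta_j=\langle x,v_j\rangle,$$
and the parameters
$$h=\frac{\varepsilon}{8\sqrt n},\qquad\beta=\frac1{8nh}=\frac1{\varepsilon\sqrt n},\qquad\xi=\frac h{8n}.$$
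Note that $h/\beta=\varepsilon^2/8$. The proof has four steps.

**Step 1.** *A common reduction.* Suppose that $\kappa\ge5$, and that an SFP with $\|A\|\le1$ satisfies
$$\tfrac12e+he'+h\sum_{j=1}^nv_j\in\Gamma,\qquad \zeta_j\ge\tfrac34h-\beta s\ \text{ on }\Gamma\quad(1\le j\le n),\tag{3.9}$$
$$d(x,\Gamma)\le\min\big\{2r(x)+\tfrac12\varepsilon^2,\ \kappa(\varepsilon^2)r(x)\big\},\qquad\forall x\in\mathcal H_1.\tag{3.10}$$

If $d(x,\Gamma)\ge\varepsilon^2$, the first bound in (3.10) gives $d(x,\Gamma)\le4r(x)$. Otherwise, the second bound gives (1.1) because $\kappa$ is nonincreasing. By (3.9), $\|x_{\min}\|^2\le\frac14+2nh^2\le1$. So the problem belongs to $\mathcal P(\kappa)$.

Since $\|x\|^2\ge(\frac12+s)^2\ge\frac14+s$, at $x_{\min}$ we have $s\le2nh^2$. Therefore $\beta s\le h/4$ there, and $\zeta_j(x_{\min})\ge h/2$ for every $j$. If $m\le n/2$ and $|\zeta_j(\hat x_m)|\le\xi$ for all $j>m$, then
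$$\|\hat x_m-x_{\min}\|\ge\tfrac38h\sqrt{n/2}\ge\varepsilon/32 .$$
For (i) and (ii), it is thus enough to verify (3.9), (3.10) and the hypotheses of Lemma 2.6 with $\xi_j=\xi$, for an $n$ that is at least twice the permitted number of calls.

**Step 2.** *Proof of* (i), *assuming only $\kappa\ge5$.* Let $n=\lfloor M^2/9\rfloor$. Put $t_j=\zeta_j+2j\xi$ for $1\le j\le n$, and
$$C=\{x: s\ge0,\ 0\le t_0\le t_j\ \ (1\le j\le n)\},\qquad L=\{x:t_0+\beta s\ge h\}.$$
Let $Ax=\langle x,e'+\beta e\rangle/\sqrt{1+\beta^2}$, and let $Q$ be the half-line with $A^{-1}Q=L$. Then $d(Ax,Q)=d(x,L)$ and $\Gamma=C\cap L$. Since $2n\xi=h/4$, (3.9) holds.

Define $S=S_1$ by the following operations, leaving all other coordinates unchanged.

1. Replace $s,t_0,t_1,\dots,t_n$ by their positive parts.
2. For $j=1,\dots,n$ in turn, exchange the values of $t_0$ and $t_j$ if $t_0>t_j$.

The first operation is a metric projection. Each exchange is $2P-I$, where $P$ projects onto the half-space $\{t_0\le t_j\}$. Hence $S$ is nonexpansive. During the exchanges, $t_0$ does not increase and all the values stay nonnegative. It follows that $S$ maps into $C$, and it clearly fixes $C$. So $S$ is a retraction onto $C$.

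To check (3.10), let $y=Sx$ and $\Delta=(h-t_0(y)-\beta s(y))_+/\beta$. Then $y+\Delta e\in\Gamma$, so $d(x,\Gamma)\le r(x)+\Delta$. We have both $\Delta\le h/\beta=\varepsilon^2/8$ and
$$\Delta=\sqrt{1+\beta^{-2}}\,d(y,L)\le(1+\varepsilon\sqrt n)\big(\|x-y\|+d(x,L)\big)\le\sqrt2\Big(1+\frac{\kappa(\varepsilon^2)}3\Big)r(x).$$
Since $1+\sqrt2(1+a/3)\le a$ for $a\ge5$, (3.10) follows.

Let $S^{(m)}$ be defined like $S$, but omitting all operations on $t_j$ with $j>m$. Suppose that $|\zeta_j(x)|\le\xi$ for all $j\ge m$. Then the initial values satisfy $0<t_m\le t_{m+1}\le\dots\le t_n$, so taking positive parts does not change them. After the $m$-th comparison, $t_0$ is at most the initial value of $t_m$, and no later exchange occurs. Thus $Sx=S^{(m)}x$, and Lemma 2.6 applies.

**Step 3.** *Proof of* (ii). Let $n=\lfloor M/5\rfloor$ and put $\zeta_0=h$. For $i=0,1$, define
$$g_i(x)=\sum_{\substack{1\le j\le n\\ j\equiv i\ (\mathrm{mod}\ 2)}}(\zeta_{j-1}-\zeta_j-2\xi)_+,$$
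$$K_i=\{x:\ 2g_i(x)\le\beta s,\ \ -\xi\le\zeta_j\le\zeta_{j-1}+2\xi\ \ (1\le j\le n)\}.$$
Give $\mathcal H_2=\mathcal H_1\times\mathcal H_1$ the squared norm $\frac12(\|x\|^2+\|x'\|^2)$. Take $Ax=(x,x)$, $Q=K_0\times K_1$ and $S_1=I$. Then
$$\Gamma=K_0\cap K_1,\qquad r(x)^2=\tfrac12\big(d(x,K_0)^2+d(x,K_1)^2\big).$$
Telescoping gives $\zeta_j\ge h-2n\xi-g_0-g_1$, and (3.9) follows.

Let $y=P_{K_0}x$, $y'=P_{K_1}x$ and $\Delta=(2g_1(y)/\beta-s(y))_+$. Then $y+\Delta e\in\Gamma$, so $d(x,\Gamma)\le\sqrt2\,r(x)+\Delta$. At $y$, we have $s\ge0$ and $\zeta_{j-1}-\zeta_j+2\xi\ge0$ for all $j$. Hence
$$g_1(y)\le\sum_{j=1}^n(\zeta_{j-1}-\zeta_j+2\xi)\le h+\xi+2n\xi\le2h,$$
and so $\Delta\le4h/\beta=\varepsilon^2/2$.

Each coordinate occurs in at most one term of $g_1$, so $g_1$ is $\sqrt n$-Lipschitz. The function $2g_1/\beta-s$ is therefore $(1+2\varepsilon n)$-Lipschitz. It is nonpositive at $y'$, and $\|y-y'\|\le2r(x)$. Consequently,
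$$d(x,\Gamma)\le(\sqrt2+2+4\varepsilon n)\,r(x)\le\kappa(\varepsilon^2)r(x).$$
This proves (3.10).

Let $K_i^l\supset K_i$ be obtained by omitting all terms and constraints with index $j>l$. Given $m\ge1$, choose $l\in\{m-1,m\}$ with $l\equiv i\pmod 2$. Suppose that $|\zeta_j(x)|\le\xi$ for all $j\ge m$, and put $w=P_{K_i^l}x$. This projection leaves $\zeta_j$ unchanged for $j>l$. Since also $\zeta_l(w)\ge-\xi$, the omitted linear constraints hold at $w$. The omitted terms of $g_i$ have $j\ge l+2$, so they vanish at $w$.

Thus $w\in K_i$, which gives $P_{K_i}x=P_{K_i^l}x$. Lemma 2.6 now applies to $O=P_Q$.

**Step 4.** *Proof of* (iii). Use the construction of Step 2 with $\kappa'=\frac12\sqrt\kappa\ge5$ in place of $\kappa$, and keep its notation $S,L,\Gamma,r$. The mapping $T=\frac12(S+P_L)$ is nonexpansive and fixes $\Gamma$. Let $d=d(x,\Gamma)>0$. Applying (2.1) to $S$ and to $P_L$, and using the error bound of Step 1, which holds on all of $\mathcal H_1$, we get
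$$d\,\|x-Tx\|\ge\langle x-Tx,x-P_\Gamma x\rangle\ge\frac{r(x)^2}4\ge\frac{d^2}{4\kappa'(d)^2}=\frac{d^2}{\kappa(d)}.$$
Hence $\mathrm{Fix}(T)=\Gamma$, and $T$ defines a problem in $\mathcal P_0(\kappa)$. An evaluation of $T$ can be simulated with one evaluation of $S$. The bound of Step 2 becomes $\kappa'(\varepsilon^2)^2/(18\varepsilon^2)=\kappa(\varepsilon^2)/(72\varepsilon^2)$. □

Together, the two theorems determine the optimal error for every pair of budgets.

**Corollary 3.7.** *Let $\mathcal H_1$ be infinite-dimensional and $\kappa\ge100$. Let $E(n,m)$ be the infimum, over all methods using $n$ split calls and $m$ sweeps, of the worst-case expected distance from the output to $x_{\min}$ on $\mathcal P(\kappa)$. Put*
$$\varepsilon_*=\inf\big\{\varepsilon\in(0,1]:\ M(\varepsilon)\le\min\{n,\sqrt m\}\big\},$$
*with $\varepsilon_*=1$ if this set is empty. Then*
$$\frac{\varepsilon_*}{320}\le E(n,m)\le192\,\varepsilon_* .$$

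*Proof.* Put $\nu=\min\{n,\sqrt m\}$, and note that $\varepsilon M(\varepsilon)$ is nonincreasing. If $0<\varepsilon<\varepsilon_*$, then $M(\varepsilon/10)>10\nu$. So Theorem 3.6(i) or (ii) applies at accuracy $\varepsilon/10$. Let $\eta\to0$ and $\varepsilon\uparrow\varepsilon_*$.

If $\varepsilon_*<\varepsilon\le1/32$, then $M(32\varepsilon)\le\nu/32$. Corollary 3.4(i) gives error at most $192\varepsilon$ within the budgets; let $\varepsilon\downarrow\varepsilon_*$. If $\varepsilon_*\ge1/32$, report the point $0$. □

The examples in Theorem 3.6 depend on the accuracy. They leave open whether some method converges quickly on each fixed, well-conditioned problem. The next theorem excludes this.

**Theorem 3.8.** *Let $\mathcal H_1$ be infinite-dimensional and $0<\eta<1$.*

(i) *For every method that evaluates a nonexpansive mapping, there is a nonexpansive retraction $S$ onto a closed convex set $\Gamma$ such that, with probability at least $1-\eta$,*
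$$\|\hat x_m-P_\Gamma0\|\ge\frac1{8\sqrt{m+2}},\qquad\forall m\ge0 .$$

(ii) *For every method that evaluates two metric projections, there are closed convex sets $K_0,K_1$, with intersection $\Gamma$, such that, with probability at least $1-\eta$,*
$$\|\hat x_m-P_\Gamma0\|\ge\frac{c}{m\log(2m+1)},\qquad\forall m\ge1,$$
*where $c>0$ is an absolute constant.*

*In both cases $\|P_\Gamma0\|\le1$, and $\Gamma$ contains a ball of radius $1$ whose center has norm at most $3$.*

*Proof.* We keep the notation $e,s,\zeta_j$, now with an infinite system $(v_j)$.

(i) Put $h_j=\frac1{4(j+1)}$ and
$$x^*=\tfrac12e+\sum_{j\ge1}h_jv_j,\qquad a_j=\tfrac12e+\sum_{i<j}h_iv_i,\qquad\nu_j=a_j+\tfrac12v_j .$$
Let $\ell_j(x)=\langle x-x^*,\nu_j\rangle$ and $\Gamma=\{x:\ell_j(x)\ge0\text{ for all }j\}$. Since $\nu_j\rightharpoonup x^*$, we have $\langle x-x^*,x^*\rangle\ge0$ on $\Gamma$. As $x^*\in\Gamma$, this gives $x^*=P_\Gamma0$. Moreover, $\|x^*\|\le1$, $\|\nu_j\|\le1$ and $\langle\nu_j,e\rangle=\frac12$. So $\Gamma$ contains the unit ball centered at $x^*+2e$.

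Consider the nonexpansive half-space reflections
$$R_ix=x+2(-\ell_i(x))_+\,\nu_i/\|\nu_i\|^2 .$$
For $i<j$, we have $2\langle\nu_i,\nu_j\rangle\ge2\|a_i\|^2\ge\|\nu_i\|^2$. Therefore
$$\ell_j(R_ix)\ge\ell_j(x)\quad\text{for all } j,\qquad\ell_j(R_ix)\ge\ell_j(x)+(-\ell_i(x))_+\quad\text{for } j\ge i.\tag{3.11}$$

Write $R_m\cdots R_1x=x+\sum_{i\le m}\tau_i\nu_i$ with $\tau_i\ge0$. These points are bounded, because each $R_i$ fixes $x^*$. Their inner products with $e$ show that $\sum_i\tau_i<\infty$. Hence $Sx=\lim_mR_m\cdots R_1x$ exists, and $S$ is nonexpansive. It fixes $\Gamma$, and by (3.11) it maps into $\Gamma$.

A direct computation gives
$$\ell_{j+1}-\ell_j=\gamma_j+\tfrac12\zeta_{j+1}-(\tfrac12-h_j)\zeta_j,$$
where
$$\gamma_j=\tfrac12(h_j-h_{j+1})-h_j^2=\frac{j}{16(j+1)^2(j+2)}>0 .$$
Put $\xi_j=\min\{\gamma_1,\dots,\gamma_j\}\le h_j/2$, and suppose that $|\zeta_j(x)|\le\xi_j$ for all $j\ge m$. The point $y=R_{m-1}\cdots R_1x$ has the same coordinates $\zeta_j$ as $x$ for $j\ge m$. So $\ell_j(y)\ge\ell_m(y)$ for all $j\ge m$. By (3.11), $\ell_j(R_my)\ge0$ for these $j$, and thus $Sx=R_m\cdots R_1x$.

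Lemma 2.6 now provides a system $(v_j)$ such that, with probability at least $1-\eta$,
$$\|\hat x_m-x^*\|^2\ge\frac14\sum_{j>m}h_j^2\ge\frac1{64(m+2)},\qquad\forall m\ge0.$$

(ii) Put
$$h_j=\frac{c_0}{j^{3/2}\log(j+1)},\qquad d_j=\sum_{i\ge j}h_i^2\le\tfrac32jh_j^2,\qquad\sigma_j=2^{-j-1}.$$
With $\rho_0=1$ and $\rho_j=\zeta_j/h_j$, define for $i=0,1$
$$g_i=\sum_{\substack{j\ge1\\ j\equiv i\ (\mathrm{mod}\ 2)}}d_j(\rho_{j-1}-\rho_j-\sigma_j)_+,\qquad K_i=\{x:s\ge4g_i(x)\}.$$
The terms of $g_i$ involve disjoint sets of coordinates, and $g_i(0)$ is finite. So $g_i$ is convex and Lipschitz, with constant at most $(2\sum_jd_j^2/h_j^2)^{1/2}<\infty$. Fix an absolute constant $c_0>0$ so small that this constant is at most $\frac14$ and $d_1\le\frac34$.

Let $\rho_j^*=1-\sum_{i\le j}\sigma_i\in[\frac12,1]$ and $x^*=\frac12e+\sum_j\rho_j^*h_jv_j$. Then $\|x^*\|\le1$ and $g_0(x^*)=g_1(x^*)=0$. Hence $\Gamma$ contains $x^*$ and the unit ball centered at $x^*+2e$. Since $\rho_j^*-\rho_j\le\sum_{i\le j}(\rho_{i-1}-\rho_i-\sigma_i)_+$, every $x\in\Gamma$ satisfies
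$$\langle x^*,x-x^*\rangle=\frac s2-\sum_jh_j^2\rho_j^*(\rho_j^*-\rho_j)\ge\frac s2-g_0(x)-g_1(x)\ge0 .$$
Thus $x^*=P_\Gamma0$.

Take $\xi_j=h_j\sigma_{j+1}/2$. If $|\zeta_j|\le\xi_j$ for all $j\ge m$, then every term of $g_i$ with index $j>m$ vanishes. Choose $l\in\{m-1,m\}$ with $l\equiv i\pmod2$. As in Step 3 above, the projection of such a point onto $K_i$ is unchanged when the terms with $j>l$ are omitted. By Lemma 2.6, for a suitable system $(v_j)$ and with probability at least $1-\eta$,
$$\|\hat x_m-x^*\|\ge\frac14\Big(\sum_{j>m}h_j^2\Big)^{1/2}\ge\frac14\sqrt m\,h_{2m},\qquad\forall m\ge1.$$
This is the required bound. □

**Remarks 3.9.** We close by relating these theorems to earlier work.

(a) A retraction satisfies (1.1) with $\kappa\equiv1$. By Corollary 3.4(ii), the order $m^{-1/2}$ in Theorem 3.8(i) is therefore exact. This measures the cost of the projection $P_C$ used in each step of [6, Theorem 3.3], when $C$ is known only through its mappings.

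(b) Selecting $x_{\min}$ is much harder than finding a solution. Since $\|Fx\|^2\le2r(x)^2$, Lemma 2.2 shows that the iteration $x_{n+1}=x_n-\frac14Fx_n$ satisfies
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac18r(x_n)^2,\qquad\forall p\in\Gamma.$$
For constant $\kappa$ and $x_0=0$, it comes within $\varepsilon$ of $\Gamma$ in $O(\kappa^2\log(2/\varepsilon))$ steps; this is the classical argument of [2]. Coming within $\varepsilon$ of $x_{\min}$ takes order $\kappa^2/\varepsilon^2$ sweeps for small $\varepsilon$.

(c) Some special cases of the upper bounds are known.

- Under linear regularity, the rate $m^{-1/2}$ follows from Pang's analysis of Haugazeau's method [18].
- When projections are available and a dual solution exists, accelerated dual methods give the rate $m^{-1}$ [4].
- Accelerated penalty methods for convex bilevel minimization under Hölder error bounds are studied in [8].

The last two approaches need a convex potential, which $I-S$ does not have in general. Theorem 3.3 attains both optimal counts at once, for every $\kappa$ and with no logarithmic loss.

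(d) Scheme (3.2) combines Nesterov's acceleration [16], the hybrid proximal extragradient step of Solodov and Svaiter [20], and Halpern's iteration. Evaluating a gradient less often than a monotone operator is the sliding idea of Lan and Ouyang [13]. The function $D$ is a form of variational source condition; see [10].

(e) The lower bound for nonexpansive mappings in [19] concerns residuals. The bounds in [17] concern affinely constrained and saddle point problems with no prescribed error bound. Our sets in Step 2 are modeled on the maximum function of Nemirovsky and Yudin [15], and the splitting into odd and even terms in Step 3 follows Woodworth and Srebro [21]. What we add is the realization of a hard problem by a globally nonexpansive retraction, the two-scale estimate (3.10) that accommodates every $\kappa$, and a single example that is hard at all accuracies. To our knowledge, Theorems 3.6 and 3.8 and Corollary 3.7 are new.

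(f) The lower bounds concern high dimension. For deterministic methods, one can choose $v_j$ in Lemma 2.6 exactly orthogonal to the earlier vectors, queries and outputs. Theorem 3.6 then holds as soon as $\dim\mathcal H_1\ge M^2$. We make no claim of optimality in small dimension, or for the total number of individual evaluations of the $S_i$ as $N$ grows. The numerical constants, including $100$, have not been optimized.
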